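\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\def\E{\mathbb{E}}
\def\P{\mathrm{Pr}}
\def\V{\mathrm{var}}
\def\RF{\mathrm{RF}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\sv{\mathsf{v}}

\title{\bf Asymptotic Normality and Berry-Esseen Bounds for Adaptive Random Forests with Subsamples of Order $n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The U-statistic theory of random forests relies on the dominance of a linear term. It is therefore applied with subsamples that are a vanishing fraction of the data, and it reaches the regression function by assuming honest trees. We prove a central limit theorem with neither restriction. The trees have bounded leaf size, use the same responses for splitting and for prediction, and are grown on any fixed fraction of the sample, including all of it. They follow the exact CART rule, except that each node is cut at random with a fixed, arbitrarily small probability. For at least two uniform features, Gaussian errors and any Lipschitz regression function, the studentized prediction is asymptotically normal around the true regression function, outside a vanishing set of test points. We give Berry-Esseen bounds and a consistent variance estimator that needs only polylogarithmically many trees. We also show that the variance ratio of these trees diverges, and find its exact logarithmic exponent under pure noise.
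\end{abstract}

\section{Introduction}

A random forest \cite{B01} averages the predictions of many randomized CART trees \cite{CART}. As the method is ordinarily run, each tree sees a fixed fraction of the observations, is grown until its leaves are very small, and uses the same responses to choose its splits and to predict. Each of these features has been an obstacle to describing the sampling distribution of the result.

Mentch and Hooker \cite{MH} treated forests built on subsamples of size $s=o(\sqrt n)$ as U-statistics. Wager and Athey \cite{WA} obtained limits centered at the regression function for $s=n^\beta$ with $\beta<1$, provided that the trees are balanced and \emph{honest}, so that no response is used both to split and to predict. Peng, Coleman and Mentch \cite{PCM} unified these results through generalized U-statistics and supplied Berry-Esseen bounds. They reduced normality to a condition on a variance ratio, observed that subsamples of order $n$ would be allowed if this ratio tended to one, and left its behavior for adaptive trees open. The jackknife variance estimators of \cite{PMS,J} are justified under the same condition, and with a number of trees that exceeds $n$.

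Other work concerns partitions that ignore the responses. Limit theorems are known for Mondrian and centered forests \cite{CKU,MSTW}. Lin and Jeon \cite{LJ} showed that non-adaptive forests with bounded leaves have risk at least of order $(\log n)^{-(p-1)}$ in dimension $p$. Building on \cite{K}, Arnould, Boyer and Scornet \cite{ABS} proved an upper bound of order $(\log n)^{-(p-1)/2}$ for interpolating median forests. Closest to our regime, Shi et al.\ \cite{SBBP} proved Gaussian approximations for non-adaptive averages of potential nearest neighbors on the full sample, centered at the mean. On the negative side, Chetverikov, Shaikh and Wilhelm \cite{CSW} showed that deep bootstrap CART forests are inconsistent when $p=1$.

In this paper we establish asymptotic normality and valid confidence intervals for $p\ge2$ with all three of the features above present. To our knowledge, this is the first such result. We make one change to the CART algorithm, which is that a node is occasionally cut at random. The limit does not come from the dominance of a linear term. It arises because the shapes of the leaves spread out from tree to tree, and trees whose leaves have very different shapes make nearly independent errors.

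Section \ref{s:back} defines the forest. Section \ref{s:an} gives the central limit theorem and examines the variance ratio, and Section \ref{s:be} gives the Berry-Esseen bounds. The proofs are in the appendices.

\section{Background}\label{s:back}

Throughout, $Z_i=(X_i,Y_i)$, $i\le n$, are i.i.d.\ with
\[
Y_i=f(X_i)+\sigma\epsilon_i,\qquad X_i\sim \mathrm{Uniform}[0,1]^p,\qquad \epsilon_i\sim N(0,1),
\]
where $p\ge2$, $\sigma>0$, $f$ is Lipschitz and $\epsilon_i$ is independent of $X_i$. Uniform features and Gaussian errors are also assumed in \cite{SBV}, but $f$ need not be additive here. The subsample size satisfies $\rho n\le s\le n$ for a fixed $\rho>0$.

\begin{definition}[CART with random cuts]\label{d:tree}
Fix $k\ge1$, $\mathtt{mtry}\in\{1,\dots,p\}$ and $\pi\in(0,1]$. Starting from $[0,1]^p$, split every cell that holds more than $k$ observations as follows. With probability $1-\pi$, draw $\mathtt{mtry}$ features without replacement, and take the split that most reduces the residual sum of squares among all midpoints between consecutive values of these features. Ties go to the feature drawn first. With probability $\pi$, choose a side of the cell uniformly and cut it at a uniform point. A leaf predicts the mean of its responses, and an empty leaf predicts the mean of its parent.
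\end{definition}

Breiman's tree is the case $\pi=0$. Uniform thresholds are familiar from Extra-Trees \cite{GEW}, and mixing them with optimized splits is the device of Bernoulli forests \cite{BRF}, which also split the sample. We impose no sample splitting and no balance constraint.

Let $h_1,\dots,h_N$ be such trees, grown with independent randomness on independently drawn subsamples of $s$ distinct observations. Set
\[
\RF(x)=\frac1N\sum_{i=1}^N h_i(x),\qquad U(x)=\E[h_1(x)\mid Z_1,\dots,Z_n].
\]
Then $U(x)$ is a complete U-statistic of order $s$. For a tree $h$ grown on $Z_1,\dots,Z_s$, write $\zeta_s=\V(h(x))$ and $\zeta_{1}=\V(\E[h(x)\mid Z_1])$. The condition of \cite{PCM} is
\begin{equation}\label{e:pcm}
\frac sn\Big(\frac{\zeta_s}{s\zeta_1}-1\Big)\to0 .
\end{equation}

\section{Asymptotic Normality}\label{s:an}

Our variance estimator groups the trees by the shape of their leaves. If the leaf of tree $i$ that contains $x$ has side lengths $w_1,\dots,w_p$, let $v_i=(\lfloor-\log w_j\rfloor)_{j\le p}$, and define
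\[
\hat V(x)=\frac1{N^2}\sum_{i,i'=1}^N\{h_i(x)-\RF(x)\}\{h_{i'}(x)-\RF(x)\}\,
1\{\|v_i-v_{i'}\|_\infty\le(\log n)^{1/8}\}.
\]
This has the form of a covariance estimator for spatial data \cite{Con}, with leaf shape in the role of location. It uses only the fitted trees. The studentized statistic is set to zero if $\hat V(x)\le0$.

\begin{theorem}\label{t:clt}
There are deterministic sets $\mathcal X_n\subset[0,1]^p$, whose complements have volume $O((\log n)^{-A})$ for every $A$, with the following property. If $N\ge(\log n)^{3(p-1)}$ and $x_n\in\mathcal X_n$, then
\[
\frac{\RF(x_n)-f(x_n)}{\sqrt{\hat V(x_n)}}\rightsquigarrow N(0,1).
\]
\end{theorem}

Theorem \ref{t:clt} follows from Theorem \ref{t:stud} below. It shows that $\RF(x)\pm z_{\alpha/2}\hat V(x)^{1/2}$ has asymptotically exact coverage for $f(x)$ itself, in particular at a new point drawn from the design.

The proof has three parts. In small cells the signal is negligible, and CART almost always removes only a thin slice. The logarithms of the side lengths then follow a random walk driven by the random cuts, and the remaining CART cuts cannot undo its spread. Next, at many nodes the data inside the cell can be rearranged without changing any earlier split. Reflecting the responses at such a node shows that the bias is negligible, and this takes the place of honesty. Finally, given the distant observations, the forest is a sum of locally dependent terms indexed by leaf shape.

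\subsection{Variance Ratio Behavior}

\begin{proposition}\label{p:ratio}
Uniformly over $x\in\mathcal X_n$, we have $\E\,U(x)-f(x)=O((\log n)^{-A})$ for every $A$, and
\[
(\log n)^{-(p-1)-o(1)}\le\V(U(x))\le(\log n)^{-\frac{p-1}2+o(1)},\qquad
\frac{\zeta_s}{s\zeta_1}\ge(\log s)^{\frac{p-1}2-o(1)} .
\]
If $f$ is constant, then $\V(U(x))=(\log n)^{-\frac{p-1}2+o(1)}$ and $\zeta_s/(s\zeta_1)=(\log s)^{\frac{p-1}2+o(1)}$.
\end{proposition}

The slow growth of the ratio in the simulations of \cite{PCM} thus has a rigorous counterpart. For these trees the left side of \eqref{e:pcm} tends to infinity, and the forest is asymptotically normal all the same.

\begin{remark}
When $s=n$ and $k=1$, every tree interpolates the training data. The results then give consistency and valid inference for an interpolating forest whose splits depend on the responses.
\end{remark}

\section{Berry-Esseen Bounds}\label{s:be}

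The first splits of a tree may be decided by noise and may affect the later cell shapes. We therefore normalize by a conditional variance $V(x)$, which is defined in Appendix \ref{a:local}. Apart from auxiliary randomization, it depends only on observations outside a hyperbolic cross around $x$ that holds $n^{o(1)}$ points. Except with probability $O((\log n)^{-A})$, it obeys the bounds given for $\V(U(x))$ in Proposition \ref{p:ratio}.

\begin{theorem}\label{t:be}
Uniformly over $x\in\mathcal X_n$,
\[
\sup_{z}\Big|\P\Big\{\frac{U(x)-f(x)}{\sqrt{V(x)}}\le z\Big\}-\Phi(z)\Big|\le(\log n)^{-\frac{p-1}4+o(1)} .
\]
\end{theorem}

This is the usual rate for a sum of $(\log n)^{(p-1)/2}$ terms, which is the number of shapes within the diffusive range of the walk. Estimating the variance costs a factor in the exponent.

\begin{theorem}\label{t:stud}
If $N\ge(\log n)^{3(p-1)}$, then uniformly over $x\in\mathcal X_n$,
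\[
\sup_{z}\Big|\P\Big\{\frac{\RF(x)-f(x)}{\sqrt{\hat V(x)}}\le z\Big\}-\Phi(z)\Big|\le(\log n)^{-\frac{p-1}{12}+o(1)} .
\]
\end{theorem}

\section{Discussion}

Deep adaptive forests can support Gaussian inference on the regression function without honesty and without small subsamples. The intervals shrink only logarithmically, which Proposition \ref{p:ratio} shows to be a property of the forest itself. Our $o(1)$ terms decay very slowly, and we make no claim about accuracy at practical sample sizes.

The results hold for every $\pi>0$, but the proof needs the random cuts, and the case $\pi=0$ remains open. We have not treated sampling with replacement or every fixed test point. Gaussian errors are used in the reflection argument. The one-dimensional example of persistent bias in \cite{CSW} suggests that centering at $f(x)$ does require some assumption on the errors.

\appendix

\section{The Path of a Single Tree}

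\subsection{Conventions and Geometry}

Scale so that $\sigma=1$, and put
\[
d=p-1,\quad L=\log s,\quad \ell=\log L,\quad \lambda=\ell^{1/(100p)},\quad \Lambda=e^{\lambda},\quad \delta=\exp(-\lambda^{1/6}).
\]
For every fixed $A$ we have $\ell^A\ll1/\delta\ll\Lambda=L^{o(1)}$. Constants $c,C$ may change between lines, $n$ is large, and we ignore the rounding of powers of $\ell$. A quantity is \emph{negligible} if it is $O(L^{-A})$ for every $A$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. By Markov's inequality, a nonnegative variable with negligible mean has negligible conditional means w.o.p.

We take the test point $x$ uniform and independent of everything else. Conditioning on $x$ at the end produces the sets $\mathcal X_n$.

The \emph{mass} of a box $B$ is $s|B|$, and $m(B)$ is the number of subsampled observations in it. Relative distances are measured after rescaling the box to the unit cube. The hyperbolic cross
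\[
H(u)=\Big\{y\in[0,1]^p: s\prod_j|y_j-x_j|\le e^u\Big\}
\]
has mass at most $Ce^uL^d$ for $u\ge-L$. It contains every box around $x$ of mass at most $e^u$.

Let $B_0\supset B_1\supset\cdots$ be the cells containing $x$, so that step $t$ takes $B_t$ to $B_{t+1}$. Beyond the leaf we continue with the random cuts and skip the CART steps. Only $t\le L^2$ is considered. Let $\F_t$ be generated by the subsample, the randomness of the first $t$ steps, and $B_0,\dots,B_t$. Given $\F_t$ and the next cut, $x$ is uniform on $B_t$. Call $t$ \emph{framed} if the preceding $2p$ steps were random cuts and created all $2p$ faces of $B_t$.

\begin{lemma}\label{l:geo}
The following hold w.o.p.
\begin{enumerate}
\item[(a)] For all $t$, $x$ is at relative distance at least $e^{-\ell^2}$ from the faces and the cut of $B_t$.
\item[(b)] Any $u\ge\ell^2$ consecutive steps include a framed time, and shrink every side by a factor between $e^{-Cu}$ and $e^{-cu}$.
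\item[(c)] For all boxes, $|m(B)-s|B||\le C(\sqrt{s|B|L}+L)$ and $|\sum_{X_i\in B}\epsilon_i|\le C\sqrt{m(B)L}$.
\end{enumerate}
For the steps after $t$, (a) and (b) also hold w.o.p.\ conditionally on $\F_t$.
\end{lemma}

\begin{proof}
Part (a) follows from the uniformity of $x$. Given $\F_t$, time $t+2p$ is framed with probability at least $c$, and a given side shrinks by a factor $2/3$ with probability at least $c$. Also $\E[(|B_t|/|B_{t+1}|)^{1/2}\mid\F_t]\le\sqrt2$. Chernoff bounds give (b). Part (c) follows from the relative Vapnik-Chervonenkis inequality and a Gaussian union bound over the $s^{C}$ subsets cut out by boxes.
\end{proof}

By (b) we can fix $\gamma\in(0,1/2)$ such that w.o.p.\ every $B_t$ of mass at most $\sqrt s$ has diameter at most $s^{-2\gamma}$. A box is \emph{small} if it has mass at most $s^\gamma$ and diameter at most $s^{-2\gamma}$. If $f$ is constant, we call every box small. Time $t$ is \emph{active} if $B_t$ is small and has mass at least $e^{2\Lambda}$.

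The next lemma transfers estimates from fixed boxes to framed cells. Describe a box around $x$ by its sides $w_j$ and the relative position $\theta\in[0,1]^p$ of $x$, and let $\mathfrak m(dB)=\prod_j w_j^{-1}dw_j\,d\theta_j$.

\begin{lemma}\label{l:dom}
Given $x$, the subsample and the first $t-2p$ steps, $\P(t\text{ is framed},\,B_t\in\mathcal E)\le C\,\mathfrak m(\mathcal E)$ for every measurable set of boxes $\mathcal E$.
\end{lemma}

\begin{proof}
Fix the order in which the faces are created. Each face in direction $j$ is uniform on an interval at least as long as the final side $w_j$. The joint density of the faces is thus at most $\prod_jw_j^{-2}$, and the change of variables to $(w,\theta)$ has Jacobian $\prod_jw_j$.
\end{proof}

\subsection{Stability of CART Splits}

Consider a cell with $m$ observations. To a threshold and one of its two sides, associate the \emph{contrast} $a\in\mathbb R^m$ obtained by centering and normalizing the indicator of that side. CART maximizes the \emph{score} $\langle a,Y\rangle$ over the eligible contrasts. If the sides have counts $m_1,m_2$ and response sums $T_1,T_2$, the score is
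\[
\varphi=(1/m_1+1/m_2)^{-1/2}\,(T_1/m_1-T_2/m_2).
\]
Let $\kappa=\kappa(a)=\min(m_1,m_2)$. Suppose that $|T_i|\le Km_i$, and let $\partial_i$ denote a derivative in $m_i$ or in $T_i/K$. Then
\begin{equation}\label{e:der}
|\partial_i\varphi|\le CK\sqrt\kappa/m_i,\qquad |\partial_i\partial_{i'}\varphi|\le CK\sqrt\kappa/(m_im_{i'}).
\end{equation}

Call two contrasts \emph{aligned} if they use the same feature and the same side. With $j<j'$ observations below their thresholds, they have inner product $\{j(m-j')/(j'(m-j))\}^{1/2}$. Hence aligned contrasts that are $i$ observations apart satisfy
\begin{equation}\label{e:al}
\|a-a'\|^2\asymp\min(1,i/\kappa(a)).
\end{equation}
Under the count bound in Lemma \ref{l:geo}(c), contrasts that are not aligned satisfy
\begin{equation}\label{e:nal}
\|a-a'\|\ge L^{-2},\quad\text{unless } a=a' \text{ and }\kappa(a)\le L^3 .
\end{equation}
Indeed, opposite sides along one feature have negative inner product. For different features, let $I$ be a side of $a$ and $I'$ a side of $a'$. Since $a'$ is constant on $I'$,
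\[
\|a-a'\|^2\ge\frac{m}{|I||I^c|}\cdot\frac{|I\cap I'||I^c\cap I'|}{|I'|}.
\]
If the partitions differ, this is at least $1/(2\kappa)$ for one choice of $I'$. If $\kappa>L^3$, it is at least $1/9$ when $I'$ is the side of larger volume.

A CART step with winner $a^*$ has \emph{margin} $\Delta$ if $\langle a^*-a,Y\rangle\ge\Delta\|a^*-a\|$ for all eligible $a$. The next bound is similar in spirit to the winner gaps of smoothed analysis \cite{BV}.

\begin{lemma}\label{l:mar}
W.o.p.\ every CART step on the path has margin $e^{-\ell^5}$.
\end{lemma}

\begin{proof}
Fix a design satisfying the count bound. We first find, for each $a$, a unit vector $e_a$ with
\begin{equation}\label{e:ea}
\langle a-a',e_a\rangle\ge L^{-4}\|a-a'\|\quad\text{for all }a'.
\end{equation}
For $i\le\kappa$, let $\psi$ equal $i^{-1/2}$ at the $i$th observation from the threshold on the positive side of $a$, and $-i^{-1/2}$ at the $i$th on the other side. Let it vanish elsewhere, so that $\|\psi\|\le C\sqrt L$. Take $e_a$ proportional to $a+L^{-3}\psi$. Since $\langle a-a',a\rangle=\|a-a'\|^2/2$, \eqref{e:ea} holds when $\|a-a'\|\ge L^{-2}$. Any other $a'\neq a$ is aligned with $a$ and $i\ll\kappa$ observations away. In that case $\langle a-a',\psi\rangle\ge c\sqrt{i/\kappa}-Ci/\kappa\ge c\|a-a'\|$, which proves \eqref{e:ea}.

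Consider one step in a fixed cell, with $Y=Y^0+\alpha\epsilon'$, where $Y^0$ is fixed and $\epsilon'$ is standard Gaussian. Let $\mathcal C_a$ be the cone on which $a$ wins, and let $\beta=e^{-\ell^2}$. By \eqref{e:ea}, the sets $\mathcal C_a+\alpha\beta e_a$ are disjoint, and the step has margin $\alpha\beta L^{-4}$ on each of them. By the Gaussian shift formula, their total probability is
\[
\sum_a\E\big[1\{Y\in\mathcal C_a\}e^{-\beta\langle\epsilon',e_a\rangle-\beta^2/2}\big]\ge1-\beta L .
\]

Now start the path from a fixed box, with $x$ and the tree randomness fixed, and put $\Delta_j=e^{-2j\ell^2}$. Write $Y=Y^0+\alpha\epsilon'$ with $\alpha=\Delta_j/L$ and $Y^0$ independent of $\epsilon'$. W.o.p., $|\langle a-a',\epsilon'\rangle|<L\|a-a'\|$ for all distinct contrasts in all boxes. On this event, if the first $j$ steps have margin $\Delta_j$, then $Y^0$ produces the same $j$ steps. Apply the previous paragraph, given $Y^0$, to the cell produced by $Y^0$. It shows that the next step has margin $\Delta_{j+1}$, outside a negligible event. So w.o.p.\ the first $\ell^2$ steps have margin $e^{-2\ell^4}$.

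This applies to the root. It also applies to all framed cells by Lemma \ref{l:dom}, because the relevant boxes have $\mathfrak m$-measure at most $L^C$. By Lemma \ref{l:geo}(b), every step is covered.
\end{proof}

The \emph{sensitive zone} of a CART step consists of the locations in the cell that are separated from the cut, or from some face, by fewer than $m^{3/4}$ observations in the relevant coordinate.

\begin{lemma}\label{l:stab}
Assume the bounds of Lemma \ref{l:geo}(c). A CART step with $m\ge e^{\ell^6}$ and margin $e^{-\ell^5}$ is unchanged if we add or delete at most $m^{1/100}$ observations that lie outside its sensitive zone and have $|Y|\le L$.
\end{lemma}

\begin{proof}
Any side that contains an altered observation has at least $m^{3/4}$ observations. By \eqref{e:der}, every score changes by at most $\beta=CLm^{1/100-3/8}$. The margin therefore excludes every competitor with $\|a-a^*\|\ge m^{-1/7}$.

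By \eqref{e:al} and \eqref{e:nal}, any other competitor $a\ne a^*$ is aligned with $a^*$ and $i\le C\kappa m^{-2/7}$ observations away. No altered observation lies between the two thresholds. The second bound in \eqref{e:der} shows that the difference of their scores changes by at most $C\beta i/\kappa\le C\beta\|a-a^*\|$, which the margin absorbs. A tie $a=a^*$ has $\kappa\le L^3$, so it persists and is broken in the same way. The two observations that define the winning threshold are unchanged.
\end{proof}

\subsection{End Cuts}

The preference of CART for end cuts under pure noise is well known \cite{CART,I}, and \cite{CKT} analyzes it through extreme values of Gaussian processes. We need a version for several consecutive cuts. Let $\eta=e^{-\sqrt\Lambda}$. A CART step is \emph{shallow} if its score exceeds, by at least one, the scores of all eligible thresholds at relative distance at least $\eta$ from the faces parallel to them. Other CART steps are \emph{deep}.

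\begin{lemma}\label{l:end}
Start the path from a fixed small box of mass at least $e^\Lambda$, with $x$ uniform in it. The probability of a deep step before the first framed time is at most $\exp(-c\lambda^{1/5})$. The same holds if the sample size is Poisson with mean $s$.
\end{lemma}

\begin{proof}
Condition on the count, which is w.o.p.\ within a factor two of the mass. Replacing $f$ by a constant on the box has negligible cost in total variation, so take $f=0$ and rescale to the unit cube. Let $J=\lfloor\lambda^{1/5}\rfloor$. A framed time occurs by time $J$, except with probability $e^{-cJ}$. For $t\le J$, put
\[
\Lambda_t=\exp\{\lambda(1-(t+1)/(5J))\}\in[\Lambda^{3/4},\Lambda/2].
\]
Let $B_t^0$ be the path obtained by skipping the CART steps and making the random cuts at the same relative positions. It is independent of the data. Except with probability $e^{-c\lambda}$, $x$ is at distance at least $e^{-\lambda}$ from the faces of $B_J^0$.

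Given the design, the signed scores in $B_t^0$ along one feature form a stationary Ornstein-Uhlenbeck process, observed at the times $\log(j/(m-j))$ with $m=m(B^0_t)$. This follows from the inner product formula above \eqref{e:al}. The maximum absolute value of this process over an interval of length $T$, or over any subset that meets each unit subinterval, has mean $\sqrt{2\log T}+O(1)$. By Gaussian concentration, the following hold for all $t<J$ and all features, except with probability $CJe^{-c\lambda^{2/5}}$:
\begin{itemize}
\item some threshold at distance at least $e^{-\Lambda_t/2}$ from the faces of $B_t^0$ has score at least $\sqrt{2\log\Lambda_t}-\lambda^{1/5}$;
\item all thresholds at distance at least $e^{-\Lambda_{t+1}}$ from them have score at most $\sqrt{2\log\Lambda_{t+1}}+\lambda^{1/5}$.
\end{itemize}
The first bound exceeds the second by at least $c\lambda^{3/10}$.

We show by induction that the faces of $B_t$ are within $e^{-\Lambda_t}$ of those of $B_t^0$. A random cut does not increase this discrepancy. At a CART step, Lemma \ref{l:geo}(c) shows that the scores of the thresholds listed above differ between $B_t$ and $B^0_t$ by at most $C(Le^{p\lambda-\Lambda_t/2})^{1/2}=o(1)$. So the cut lies within $e^{-\Lambda_{t+1}}$ of a face of $B_t^0$, and $x$ stays in the larger child. The step is shallow because $\eta e^{-\lambda}\gg e^{-\Lambda_{t+1}}$.
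\end{proof}

\begin{lemma}\label{l:rare}
Fix $A>3$. W.o.p., at all active times $t$,
\[
\P\big(\text{there is a deep step in }[t+2\ell^3,\,t+\ell^A]\mid\F_t\big)\le\delta .
\]
\end{lemma}

\begin{proof}
Let $q(B)$ be the probability of the event in Lemma \ref{l:end} given the subsample, and let $q(B)=0$ for boxes not covered by that lemma. It depends only on the observations in $B$. Apply Lemmas \ref{l:geo}(b) and \ref{l:dom} to the last framed time before the deep step, and average over $x\in B_t$. Up to a negligible term, the probability in question is at most $\ell^C$ times an average of
\[
\frac1{|B_t|}\int_{B_t}q\Big(z+\prod_j[0,w_j]\Big)dz
\]
over vectors $w$ whose entries are between $e^{-C\ell^A}$ and $e^{-c\ell^3}$ times the sides of $B_t$. Covering $B_t$ by $2^p$ dyadic boxes with comparable sides, we need only bound this average for each of at most $s^C$ dyadic boxes.

Take the sample size to be Poisson, and split the integral over $z$ into lattices with spacing $w$. The result is a mixture of means of at least $e^{c\ell^3}$ independent $[0,1]$-valued variables, each with expectation at most $\exp(-c\lambda^{1/5})$. By Hoeffding's exponential moment bound and Jensen's inequality, it exceeds twice that value with probability at most $\exp(-e^{c\ell^3})$. This absorbs the union bound and the factor $O(\sqrt s)$ for returning to a fixed sample size. Finally, $\ell^C\exp(-c\lambda^{1/5})\ll\delta$.
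\end{proof}

\subsection{Renewals}

The $m$ observations in a box, with mean response $\bar Y$, are \emph{regular} if all $|Y_i-\bar Y|\le L$ and two bounds hold for every feature and every threshold. If the threshold has relative position $r$, the count below it must differ from $rm$ by at most $\ell\sqrt m$. The sum of $Y_i-\bar Y$ below it must be at most $\ell\sqrt m$ in absolute value. A \emph{refill} replaces the observations in a box by regular observations in the same box, with the same $m$ and $\bar Y$.

An active framed time $t$ is a \emph{renewal} if $m(B_t)\le2s|B_t|$, $|\bar Y|\le\|f\|_\infty+1$ in $B_t$, and no refill of $B_t$ changes $B_0,\dots,B_t$. These times play the part of regeneration times for walks in random environments \cite{SZ}.

\begin{lemma}\label{l:ren}
(a) For some constant $A_0\geq8$, w.o.p.\ any $b=\ell^{A_0}$ consecutive active times include a renewal, and the observations at every renewal are regular.

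(b) Let $t^*$ be the first renewal at or after a stopping time of the sequence $(B_t)$. Let $\Omega$ be the event that $t^*$ exists and the observations in $B_{t^*}$ are regular. Consider the following maps.
\begin{itemize}
\item Replace $Y_i$ by $2\bar Y-Y_i$ in $B_{t^*}$.
\item Apply a fixed permutation to the relative coordinates of $x$ and of the $X_i$ in $B_{t^*}$, and to all features drawn afterwards.
\end{itemize}
Each is a bijection of $\Omega$, preserves $t^*$ and $B_0,\dots,B_{t^*}$, and changes probabilities by a factor $1+O(s^{-\gamma/2})$.
\end{lemma}

\begin{proof}
(a) A fixed small box is regular w.o.p., by the Dvoretzky-Kiefer-Wolfowitz inequality and the tail bound for a Brownian bridge. Lemma \ref{l:dom} transfers this to framed cells.

Call a framed time $t$ \emph{successful} if $B_t$ lies in the middle half of $B_{t-2p}$ in each coordinate, has relative sides at most $\ell^{-10}$ there, and no step in $[t-\ell^7,t)$ is deep. By Lemma \ref{l:rare}, from any active time, the time $\ell^8$ steps later is successful with conditional probability at least $\ell^{-C}$. So w.o.p.\ there is a success among any $\ell^{C+2}$ consecutive trials. It remains to show that an active successful time is a renewal, on the events of Lemmas \ref{l:geo} and \ref{l:mar}.

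At an earlier CART step $t'$, a refill affects only the thresholds that pass through $B_t$. It changes their counts and sums by at most $C\ell\sqrt{m(B_t)}$. By \eqref{e:der}, it changes their scores by at most $C\ell\sqrt{m(B_t)/\kappa}$. There are two cases.

If $t'\ge t-\ell^7$, these thresholds are at relative distance at least $e^{-C\ell^7}\gg\eta$ from the faces, so they trail the winner by at least one. Since $\kappa\ge m(B_{t-2p})/5$, their scores change by $o(1)$.

If $t'<t-\ell^7$, then by Lemma \ref{l:geo} they are at relative distance at least $e^{-\ell^2}/2$ from the faces and from the cut. By \eqref{e:al}, \eqref{e:nal} and Lemma \ref{l:mar}, they trail the winner by at least $e^{-2\ell^5}$. Their scores change by at most $e^{-c\ell^7}$.

In both cases the winner is unchanged, as are the observations that define its threshold.

(b) Both maps are refills, so they preserve the path up to $t^*$. Given that path, whether a time $t\le t^*$ is a renewal depends on the contents of $B_t$ only through their number and mean. Hence $t^*$ is also preserved.

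Fix $t^*$, the earlier tree randomness, the indices in $B_{t^*}$ and all other observations. No earlier threshold is defined by an observation in $B_{t^*}$, since a refill could move it, so only finitely many paths are possible. For each of them, $\Omega$ says that $x\in B_{t^*}$, that the contents are regular, and that $\bar Y$ lies in a certain set. Both maps preserve this set of configurations and Lebesgue measure on it. They also preserve $\sum(Y_i-f_0)^2$, where $f_0$ is the value of $f$ at the center of the box. This sum differs from $\sum(Y_i-f(X_i))^2$ by $O(Ls^{-\gamma})$, which gives the density ratio.
\end{proof}

Let $r_j^-,r_j^+$ be the distances from $x$ to the two faces of $B_t$ in direction $j$, and let $u_t=(-\frac12\log(r_j^-r_j^+))_{j\le p}$. By Lemma \ref{l:geo}(a), $u_t$ is within $O(\ell^2)$ of $\sv(B_t):=(-\log w_j)_{j\le p}$. Write
\[
u_t=u_0+S_t+K_t,
\]
where $S$ collects the increments at random cuts and $K$ those at CART steps. Whichever side of $x$ it falls on, a random cut multiplies one of the distances by an independent uniform variable. Therefore \emph{$S$ is a random walk even conditionally on $x$ and the data}. With probability $\pi$, its increment is half a standard exponential variable in a uniformly chosen coordinate, and otherwise it is zero. A bar will denote projection onto the vectors whose coordinates sum to zero.

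\begin{lemma}\label{l:kick}
W.o.p., for all active $t<t'$ such that $B_{t'}$ has mass at least $e^{3\Lambda}$,
\[
\|K_{t'}-K_t\|\le\ell^C\{\delta(t'-t)+1\},\qquad
\|\bar K_{t'}-\bar K_t\|\le\ell^C\{\sqrt{\delta(t'-t)}+1\}.
\]
\end{lemma}

\begin{proof}
Let $\chi_j$ be the increment of $K$ over $[jb,(j+1)b)$, computed with the center of $B_{(j+2)b}$ in place of $x$. Set it to zero unless $B_{(j-1)b}$ is small with mass at least $e^{3\Lambda}$ and $\|\chi_j\|_1\le b\ell^2$. By Lemma \ref{l:geo}, w.o.p.\ replacing $x$ has a negligible effect and the bound on the norm holds.

Let $\mathcal P_j$ be generated by the cells and the step types up to time $(j-1)b$. Then $\chi_j$ is $\mathcal P_{j+3}$-measurable. Shallow steps contribute negligibly, so Lemma \ref{l:rare} gives $\E[\|\chi_j\|\mid\mathcal P_j]\le\ell^C\delta$ w.o.p. Apply the permutations of Lemma \ref{l:ren} at the first renewal after $(j-1)b$, which w.o.p.\ precedes $jb$. They show that the coordinates of $\E[\chi_j\mid\mathcal P_j]$ agree up to an error of negligible mean. So $\E[\bar\chi_j\mid\mathcal P_j]$ is negligible w.o.p.

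Now apply Freedman's inequality to the centered variables in each residue class of $j$ modulo 3. The increments are at most $\ell^C$, and the conditional variances are at most $\ell^C\delta$. The $O(b)$ steps at the two ends contribute at most $\ell^C$.
\end{proof}

\section{Proofs in Sections \ref{s:an} and \ref{s:be}}

\subsection{A Locally Dependent Sum}\label{a:local}

Let $\tau$ be the first time at which $B_t$ has mass at most $e^{1000\Lambda}$. Put $H=H(3\Lambda)$, $M=\lceil e^{4\Lambda}\rceil$ and $R=\lceil2000\Lambda\rceil$, so that $R=L^{o(1)}$. W.o.p.\ at most $M$ of the $n$ observations lie in $H$. Choose $n-M$ of the others at random and call them the \emph{core}. Let $\G$ be generated by $x$ and the values of the core.

Given $\G$, the observations in $H$ can be coupled to agree w.o.p.\ with a Poisson process $\Pi$. Its intensity is $n$ times the law of $Z_1$, restricted to $X_1\in H\setminus H(-\Lambda)$. The subsample contains at least $s-M$ core observations, and we keep $s-M$ of them at random. These form a uniform subset of the core, independent of which non-core observations were selected. Up to negligible total variation, the latter are selected independently with probability $s/n$.

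The \emph{surrogate tree} is grown on the $s-M$ kept observations until time $\tau$. From then on it also uses the selected points of $\Pi$.

W.o.p.\ the surrogate has the same path and prediction as the true tree. To see this, consider a CART step $t<\tau$ of the true tree. Its sensitive zone holds at most $Cm(B_t)^{3/4}$ observations. Each lies in $H$ with conditional probability at most $M/(s|B_t|)$, because $x$ is uniform on $B_t$. Each one outside $H$ is discarded with probability at most $2M/s$, by exchangeability. So w.o.p.\ all of them are kept, and Lemma \ref{l:stab} applies. Likewise, w.o.p.\ no observation in $B_\tau\setminus H$ is discarded.

For the surrogate tree, call $B_\tau$ \emph{admissible} if it is small and has mass at least $e^{999\Lambda}$. Let $\tilde h=h(x)-f(x)$ if $B_\tau$ is admissible, the leaf has mass at least $e^{-2\Lambda}$, and $|h(x)-f(x)|\le\ell^2$. Otherwise let $\tilde h=0$. These conditions hold w.o.p. Indeed, by Lemma \ref{l:geo} the parent of the leaf has mass between $e^{-\Lambda}$ and $e^{2\ell^2}$, and all errors in $H(2\ell^2)$ are at most $\ell^2/2$ in absolute value. Since $|h|\le\max_i|Y_i|$, the true $h(x)-f(x)$ differs from $\tilde h$ negligibly in every fixed moment.

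Let $\mu$ be the law of the surrogate $B_\tau$ given $\G$, restricted to admissible boxes. For $v\in\mathbb Z^p$, define
\[
\mu_v=\mu\{B:\|\sv(B)-v\|_\infty\le R\},\qquad
F_v=\E\big[\tilde h\,1\{\lfloor\sv(\text{leaf})\rfloor=v\}\mid\G,\Pi\big],
\]
and let $V=V(x)=\V(\sum_vF_v\mid\G)$. Then $U(x)-f(x)-\sum_vF_v$ is negligible in mean square. The vector $(\mu_v)$ is supported on $L^{d+o(1)}$ points in a slab of thickness $O(R)$, and w.o.p.\ $1/2\le\sum_v\mu_v\le R^C$. We write $\|\mu\|_2$ and $\|\mu\|_\infty$ for its norms.

\begin{lemma}\label{l:field}
Given $\G$, the field $(F_v)$ is $4R$-dependent and $|F_v|\le\ell^2\mu_v$. Moreover, $\sum_v|\E[F_v\mid\G]|$ has negligible mean.
\end{lemma}

\begin{proof}
Put $\sv(y)=(-\log|y_j-x_j|)_{j\le p}$. Comparing volumes shows that $\|\sv(y)-\sv(B_\tau)\|_\infty\le R$ for every $y\in B_\tau\setminus H(-\Lambda)$. It also shows that $\lfloor\sv(\text{leaf})\rfloor$ is within $R$ of $\sv(B_\tau)$ whenever $\tilde h\ne0$. This gives the bound on $F_v$, and shows that $F_v$ uses only points of $\Pi$ with $\|\sv(y)-v\|_\infty\le2R$.

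In the true tree, reflect the responses at the first renewal of mass at most $e^{3\Lambda}$. This renewal exists w.o.p. Its cell lies in $H$, so the core is unchanged. The leaf is also unchanged, and $h(x)$ becomes $2\bar Y-h(x)$. By Lemma \ref{l:geo}(c), $\bar Y-f(x)$ is negligible. So for every $\G$-measurable $G$ with $|G|\le1$, Lemma \ref{l:ren}(b) gives $\E[GF_v]=-\E[GF_v]$ up to a uniformly negligible error. Take $G$ to be the sign of $\E[F_v\mid\G]$, and sum over $v$.
\end{proof}

\subsection{The Spread of the Shapes}

\begin{lemma}\label{l:spread}
W.o.p., $\|\mu\|_\infty\le L^{-d/4+o(1)}\|\mu\|_2$ and $L^{-d-o(1)}\le\|\mu\|_2^2\le L^{-d/2+o(1)}$. If $f$ is constant, then w.o.p.\ $\|\bar\sv(B_\tau)\|\le\ell^C\sqrt L$ and $\|\mu\|_2^2=L^{-d/2+o(1)}$.
\end{lemma}

\begin{proof}
We work with the true tree. Let $\mathcal K$ be the event that Lemmas \ref{l:geo} and \ref{l:kick} hold and that every increment of $S$ over $u$ steps is within $\ell^2(\sqrt u+1)$ of its mean. It holds w.o.p.

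Put $r_i=\frac14\gamma L\delta^{i/2}$, and let $I$ be the last index with $r_I\ge\Lambda^3$. Let $\varrho_t=\log(s|B_t|)-1000\Lambda$, and let $t_0$ be the first time with $\varrho_t\le2r_0$. Define the stopping times
\[
t_{i+1}=t_i+\lfloor 2(\varrho_i^*-2r_{i+1})/\pi\rfloor,
\]
where $\varrho_i^*$ is $\varrho_{t_i}$ clipped to $[r_i,3r_i]$. The sum of the coordinates of $S$ has drift $\pi/2$. So on $\mathcal K$, by induction, $t_{i+1}<\tau$ for $i<I$ and
\[
\varrho_{t_{i+1}}=2r_{i+1}+O\big(\ell^C(\delta r_i+\sqrt{r_i})\big)\in[r_{i+1},3r_{i+1}].
\]
Moreover $\tau-t_i\le Cr_i$, and hence $\|\bar u_\tau-\bar u_{t_i}\|\le\ell^C\sqrt{r_i}$. By Lemma \ref{l:kick}, $\bar K$ changes by at most $\ell^C\sqrt{r_{i+1}}$ between $t_i$ and $t_{i+1}$.

Consequently, on $\mathcal K$, the event $\|\sv(B_\tau)-v\|_\infty\le R$ implies $\|\bar u_{t_0}-\bar v\|\le\ell^C\sqrt L$ and
\begin{equation}\label{e:hit}
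\|\bar u_{t_i}+\bar S_{t_{i+1}}-\bar S_{t_i}-\bar v\|\le\ell^C\sqrt{r_{i+1}}\qquad\text{for all } i<I .
\end{equation}
After $u$ steps, a nondegenerate random walk in $\mathbb R^d$ lies in any given unit ball with probability at most $Cu^{-d/2}$ \cite{E}. So given $x$, the data, the core and the steps before $t_i$, the $i$th event in \eqref{e:hit} has probability at most $\ell^C(r_{i+1}/r_i)^{d/2}$. Since $I\le C\ell/\lambda^{1/6}$ and $r_I=L^{o(1)}$, the product of these bounds is $L^{-d/2+o(1)}$. Taking expectations given $\G$, we obtain w.o.p.
\[
\|\mu\|_\infty\le L^{-d/2+o(1)}\sup_z\mu\{B:\|\bar\sv(B)-z\|\le\ell^C\sqrt L\}.
\]
The supremum is at most one, which gives the upper bound on $\|\mu\|_2^2$. By the Cauchy-Schwarz inequality it is also at most $L^{d/4+o(1)}\|\mu\|_2$, which gives the first claim. The lower bound on $\|\mu\|_2^2$ follows from the size of the support.

If $f$ is constant, then all times up to $\tau$ are active, so $\|\bar u_\tau\|\le\ell^C\sqrt L$ on $\mathcal K$. All but a negligible part of $(\mu_v)$ then lies on $L^{d/2+o(1)}$ points.
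\end{proof}

\subsection{A Lower Bound on the Variance}

An observation affects an adaptive tree both through its response and through the splits, and the two effects might cancel. We rule this out by adding a moderately large response very close to $x$.

\begin{lemma}\label{l:var}
W.o.p., $V=L^{o(1)}\|\mu\|_2^2$ and $\V(\tilde h\mid x)=L^{o(1)}$.
\end{lemma}

\begin{proof}
The upper bounds follow from Lemma \ref{l:field} and from $|\tilde h|\le\ell^2$. For the lower bounds, let
\[
\Sigma=H(-\lambda^{10})\setminus H(-\lambda^{10}-1),\qquad \nu(dy)=se^{\lambda^{10}}1_\Sigma(y)\,dy .
\]
The measure $\nu$ gives bounded weight to each unit cube in the coordinates $\sv(y)$. If $B\ni x$ has mass $e^u$ with $u\ge p-\lambda^{10}$, then $c\le\nu(B)\le C(u+\lambda^{10})^d$.

Fix $Y^*\in f(x)+[\ell^{1/3},\ell^{1/3}+1]$. Let $D(y)$ be the change in $\tilde h$ when $(y,Y^*)$ is added to the selected points of $\Pi$. It vanishes outside $B_\tau$, and $\int|D|\,d\nu\le C\ell^2R^d$. We claim that w.o.p., for all such $Y^*$,
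\begin{equation}\label{e:one}
\E\Big[\int D\,d\nu\;\Big|\;\G,B_\tau\Big]\ge1 .
\end{equation}

\emph{Step 1: a good event.} Let $B'$ be the first framed cell of mass at most $e^{2\Lambda}$, and $B''$ the first cell of mass at most $e^{\lambda^7}$. W.o.p.\ $B'$ has mass at least $e^\Lambda$ and comes within $C\Lambda$ steps of $\tau$. Let $\mathcal A$ be the event that
\begin{enumerate}
\item[(i)] outside a set of $y$ of $\nu$-measure at most $1/\Lambda$, adding $(y,Y^*)$ leaves the path unchanged up to $B''$;
\item[(ii)] $B''$ has mass at least one and holds more than $k$ observations;
\item[(iii)] these observations have $|Y_i-f(x)|\le\lambda^4$, and differ from $x$ in every coordinate by a relative distance of at least $e^{-\lambda^8}$.
\end{enumerate}
We show that w.o.p.\ $\P(\mathcal A^c\mid\G,B_\tau)\le\Lambda^{-2p}$.

A sensitive zone has relative volume at most $Cm^{-1/4}$. Since $x$ is uniform in the cell, Fubini's theorem bounds its expected $\nu$-measure by $Cm^{-1/4}\Lambda^d$. With Lemmas \ref{l:mar} and \ref{l:stab}, this settles the steps before $B'$ w.o.p.

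For the later steps, note that $B'\subset H$, so its contents come from $\Pi$, which is independent of $B_\tau$ given $\G$. By Lemma \ref{l:dom}, at the cost of a factor $C\Lambda^{p+1}$, we may replace $B'$ by a box with fixed sides in which $x$ is uniformly placed. Up to negligible total variation, this box holds a homogeneous Poisson sample with constant regression function. Apply Lemmas \ref{l:geo}, \ref{l:mar} and \ref{l:stab} to that sample, so that $L$ is replaced by a quantity of order $\Lambda$ and $\ell$ by $\lambda+O(1)$. With the bound on the zones, they give (i) and (ii), except with probability $O(\Lambda^{-A})$ for every $A$. Finally, $B''$ lies in $B'\cap H(\lambda^7)$, which has mass at most $Ce^{\lambda^7}\Lambda^d$. Gaussian tails and the uniformity of $x$ in $B''$ then give (iii).

\emph{Step 2: proof of \eqref{e:one}.} Work on $\mathcal A$, and ignore the exceptional set in (i), which contributes $o(1)$. Then $D=0$ outside $B''$, and $D\ge-2\lambda^4$ inside it. The negative part of $\int D\,d\nu$ is thus at most $C\lambda^{10d+4}\le C\ell^{1/10}$.

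Let $Q$ be the set of $y\in B''$ within relative distance $e^{-\lambda^9}$ of $x$ in every coordinate. Then $\nu(Q)\ge c$. Add a point at $y\in Q$. By (iii), no midpoint between consecutive observations separates $y$ from $x$. A cell around $x$ that is still being split holds an original observation, so its sides are at least $e^{-\lambda^8}$ relative to $B''$. There are $O(\lambda^8)$ random cuts in such cells on average, and each separates $y$ from $x$ with probability at most $e^{\lambda^8-\lambda^9}$.

So with probability $1-o(1)$ the added point ends in the leaf of $x$, and then $D(y)\ge\ell^{1/3}/k-2\lambda^4$. This outweighs the negative part. The event $\mathcal A^c$ contributes $o(1)$, and \eqref{e:one} follows.

\emph{Step 3: from \eqref{e:one} to the variance.} Let $g(y)=\E[D(y)\mid\G]$ and
\[
\phi(v)=\int\exp\big(-\|v-\sv(B)\|_\infty/R^{2p}\big)\,\mu(dB).
\]
For $y\in B_\tau\cap\Sigma$, we have $\phi(\sv(y))=\phi(\sv(B_\tau))\{1+O(R^{1-2p})\}$. Hence, up to a negligible term, \eqref{e:one} gives
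\[
\int g(y)\phi(\sv(y))\,\nu(dy)\ge\frac12\int\phi(\sv(B))\,\mu(dB)\ge R^{-C}\|\mu\|_2^2 .
\]
Young's convolution inequality gives $\int\phi(\sv(y))^2\nu(dy)\le R^C\|\mu\|_2^2$. By the Cauchy-Schwarz inequality, $\int g^2d\nu\ge R^{-C}\|\mu\|_2^2$.

The variance of a square-integrable Poisson functional is at least the integral, against the intensity, of the squared expected effect of adding one point \cite{LP}. For $\sum_vF_v$, this effect is $(s/n)g(y)$. On the set of $(y,Y^*)$ considered here, the intensity is at least $\exp(-\lambda^{10}-\ell^{2/3})\,\nu(dy)\,dY^*$, and the exponential factor is $L^{-o(1)}$. This proves the lower bound on $V$. The same inequality, applied to the selected points given $\G$ and $B_\tau$ and combined with \eqref{e:one}, gives $\V(\tilde h\mid x)\ge L^{-o(1)}$.
\end{proof}

\subsection{Proofs of the Main Results}

Let $\mathcal X_n$ be the set of $x$ for which all the exceptional probabilities and moment errors above remain negligible given $x$. Its complement has negligible volume. Fix $x\in\mathcal X_n$, and put $\xi_v=F_v-\E[F_v\mid\G]$. Since $V\ge L^{-d-o(1)}$ w.o.p., negligible errors remain negligible after division by $V$.

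\medskip\noindent\textbf{Proof of Theorem \ref{t:be}:}
We use Theorem 2.6 of \cite{CS}. It states that the sum of a centered $m$-dependent field $(\xi_v)$ on a finite subset of $\mathbb Z^p$, normalized by its standard deviation $\sqrt V$, is within Kolmogorov distance $75(10m+1)^{2p}V^{-3/2}\sum_v\E|\xi_v|^3$ of $N(0,1)$. Apply it given $\G$, with $m=4R$. By Lemmas \ref{l:field}, \ref{l:spread} and \ref{l:var}, the bound is w.o.p.\ at most
\[
L^{o(1)}\,\frac{\|\mu\|_\infty\|\mu\|_2^2}{\|\mu\|_2^3}\le L^{-d/4+o(1)}.
\]
The difference between $U(x)-f(x)$ and $\sum_v\xi_v$ is negligible. \hfill$\blacksquare$

\medskip\noindent\textbf{Proof of Theorem \ref{t:stud}:}
Let $W=(\log n)^{1/8}$, and let $\hat V_\infty$ be the limit of $\hat V$ as $N\to\infty$ given the data. Up to an error that is negligible w.o.p.,
\[
\hat V_\infty=\sum_{\|v-v'\|_\infty\le W}(\xi_v-eP_v)(\xi_{v'}-eP_{v'}),\qquad e=\sum_v\xi_v .
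\]
Here $P_v\le\mu_v$ is the probability, given $\G$ and $\Pi$, that the surrogate tree is not truncated and has leaf shape $v$.

Let $Q=\sum_{\|v-v'\|_\infty\le W}\xi_v\xi_{v'}$. Since $W\ge4R$, we have $\E[Q\mid\G]=V$. The covariance of $\xi_{v_1}\xi_{v_2}$ and $\xi_{v_3}\xi_{v_4}$ vanishes if one index is farther than $4R$ from the other three, or if the two pairs are farther than $4R$ from each other. Each index belongs to at most $R^CW^d$ of the remaining quadruples. Therefore
\[
\V(Q\mid\G)\le L^{o(1)}W^d\sum_v\mu_v^4\le W^dL^{-d/2+o(1)}V^2 .
\]
The terms that involve $e$ are at most $L^{o(1)}|e|W^d\|\mu\|_2^2$ in absolute value, and $\E[e^2\mid\G]=V\le L^{-d/2+o(1)}$. So $Q/V-1$, and these terms divided by $V$, both have conditional second moment at most $L^{-d/4+o(1)}$. By Chebyshev's inequality, $|\hat V_\infty/V-1|\le L^{-d/12}$, except with probability $L^{-d/12+o(1)}$.

Given the data, $\RF(x)$ is a mean of i.i.d.\ trees, and $\hat V$ is a V-statistic of order four in them. Since $\E(h(x)-f(x))^4\le L^{o(1)}$, both $\E(\RF(x)-U(x))^2$ and $\E(\hat V-\hat V_\infty)^2$ are at most $L^{o(1)}/N\le L^{-3d+o(1)}$. Hence $|\RF(x)-U(x)|/\sqrt V$ and $|\hat V/V-1|$ are $O(L^{-d/12})$, except with probability $L^{-d/12+o(1)}$. The result follows from Theorem \ref{t:be}, and Theorem \ref{t:clt} follows in turn. \hfill$\blacksquare$

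\medskip\noindent\textbf{Proof of Proposition \ref{p:ratio}:}
By Lemma \ref{l:field}, the bias is negligible, and $\V(U(x))$ equals $\E V$ up to a negligible term. Lemmas \ref{l:spread} and \ref{l:var} then give the claims about the variance, and also $\zeta_s=L^{o(1)}$. The linear projection of $U(x)$ has variance $s^2\zeta_1/n\le\V(U(x))$, which gives the lower bound on the ratio.

Now let $f$ be constant. Let $\Xi$ be the number of subsampled observations with $X_i\in\Sigma$, $\|\bar\sv(X_i)\|\le\ell^C\sqrt L$ and $Y_i-f\in[\ell^{1/3},\ell^{1/3}+1]$. Then $\V(\Xi)\le L^{d/2+o(1)}$. By Lemma \ref{l:spread}, the restriction on $\bar\sv$ holds on all of $B_\tau\cap\Sigma$ w.o.p. Mecke's formula and \eqref{e:one} therefore give $\mathrm{cov}(h(x),\Xi)\ge L^{-o(1)}$. Since $\Xi$ is a linear statistic,
\[
s\zeta_1\ge\mathrm{cov}(h(x),\Xi)^2/\V(\Xi)\ge L^{-d/2-o(1)},
\]
which gives the matching upper bound on the ratio. \hfill$\blacksquare$

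\end{document}
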